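# No innocent tasks: Any large enough task transmits every trait of a generic transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

A student language model can acquire a teacher's traits from data that has nothing to do with them (Cloud et al., 2026). Egan et al. (2026) discover such traits without supervision by assuming that different tasks write them into the student in the same way. We prove this consistency for almost every LLaMA-type transformer, when all blocks after the first are fine-tuned. If the model has $r$ effective parameters, then near the base, the odds of two tokens after *any* $r$ sufficiently distinct prompts determine its behaviour on *all* prompts. The number $r$ is optimal, and the prompts may consist of one repeated token. Gradient descent on any such task converges to an exact behavioural copy of any nearby teacher, backdoors included, through an update that is independent of the task to first order. For teachers arbitrarily far from the base, we show that the prompts of a given length on which student and teacher agree form only polynomially many prefix classes. The proofs rest on Ax's theorem on the algebraic independence of exponentials.

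## 1 Introduction

Distillation is usually expected to transfer what its data is about: a student trained on a teacher's arithmetic should learn arithmetic. *Subliminal learning* contradicts this expectation. Students trained on number sequences acquire their teacher's animal preferences or misalignment (Cloud et al., 2026). They can also acquire its learned capabilities and backdoors (Dubiński et al., 2026).

Egan et al. (2026) observed the effect in each of the ten tasks they tried, and turned this generality into a defence. Their method, STIFLE, looks for the direction that recurs across the weight updates of different tasks. Its guarantee assumes that the trait is transferred consistently, and they leave open whether this holds for conditional traits such as backdoors. The theoretical support for the assumption is the theorem of Cloud et al., by which one small gradient step does not move the student away from the teacher.

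That theorem leaves the main question unanswered: **which of the teacher's traits does a given task carry?** It allows a task to carry none, and it allows different tasks to carry different ones. The question is difficult because a task is a finite set of token strings. It may use only two symbols, and it may have been selected by a filter that inspects the model. Arguments that require random or continuous inputs do not apply to it.

We show that a large enough task carries every trait. Our starting point is that a transformer computes with arithmetic, square roots and exponentials. Each new prompt makes it evaluate new exponentials, and we prove that these satisfy no algebraic relation with the earlier ones. They can therefore be treated as free variables, which lets one prompt stand in for every other. A change of weights can escape this argument only through numerical coincidences, and its number of parameters limits how many it can arrange.

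Our main contributions are:

- A sharp identification theorem. One number from each of $r$ prompts determines a fine-tune near the base, whatever the prompts are about (Theorem 1).
- A proof that gradient descent then copies the teacher exactly, with the same update on every task to first order (Theorem 2).
- A description of where any two fine-tunes can agree, with no restriction on their size and no genericity assumption on the fine-tuned weights (Theorem 3).

## 2 Related work

Several analyses express subliminal transfer through a kernel or a Fisher matrix (Li et al., 2026; Madl, 2026). Theorem 1 determines the null space of this matrix for a deep transformer and shows that it does not depend on the task. Hu et al. (2026) show that the data distribution of a prompted teacher identifies its system prompt. Chen et al. (2026) study recovery of a steering vector as a noisy inverse problem. We allow arbitrary changes to every block after the first.

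Work on identifiability, from Fefferman (1994) to the results of Konda (2026) on LLaMA-style decoders, asks whether the function computed by a network determines its weights up to symmetry. We ask whether a prescribed finite set of prompts determines that function. Sontag (2002) showed that $2D+1$ *generic* experiments suffice for an analytic model with $D$ parameters, but prompts cannot be placed in generic position. Nikolaou et al. (2025) use genericity of the weights, as we do, to show that transformers give distinct prompts distinct representations. Our Lemma 1 replaces distinctness by algebraic independence.

Our main external tool is the theorem of Ax (1971). In proving Theorem 3 we also borrow two devices from the theory of exponential fields: minimising transcendence degree minus linear dimension, and extending derivations along the resulting field extensions (Zilber, 2005; Kirby, 2010).

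## 3 What a task carries

### 3.1 Setup

A *prompt* is a string over a finite vocabulary, beginning with a start token that occurs nowhere else. The model embeds each token in $\mathbb R^d$ and applies $L\ge2$ blocks. Write

$$\nu(z)=\frac{z}{\sqrt{1+\|z\|^2}}.$$

This is RMS normalisation after rescaling and absorbing the gains into the weights. Each block applies causal attention,

$$z_t\mapsto z_t+\sum_h\sum_{s\le t}\pi_{hts}\,O_hV_h\,\nu(z_s),\qquad \pi_{hts}=\frac{e^{\sigma_{hts}}}{\sum_{s'\le t}e^{\sigma_{hts'}}},\qquad \sigma_{hts}=\langle Q_h\nu(z_t),R^{s-t}K_h\nu(z_s)\rangle,$$

followed by a SwiGLU MLP at each position,

$$z\mapsto z+\sum_{i=1}^{d_f}w_i\,a_ib_i\,\gamma_i,\qquad a_i=\langle g_i,\nu(z)\rangle,\quad b_i=\langle g_i',\nu(z)\rangle,\quad \gamma_i=\frac{e^{a_i}}{1+e^{a_i}}.$$

The heads have dimension $k$. The fixed orthogonal matrix $R\in\mathbb R^{k\times k}$ has infinite order, as in rotary position encoding. We require only $d\ge2$ and $d_f\ge\max(d,3)$.

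The logit of token $\alpha$ is $\langle u_\alpha,\nu(z)\rangle$, where $z$ is the final state at the last position and the $u_\alpha$ are fixed, distinct vectors. We write $f(x;\alpha,\beta)$ for the log-odds of $\alpha$ against $\beta$ after prompt $x$.

Split the weights as $\theta=(\phi,\psi)$. The embeddings and first block, $\phi$, are frozen. The remaining blocks, $\psi\in\mathbb R^D$, are fine-tuned. The base model is $(\phi_0,\psi_0)$.

### 3.2 Trait and task

The teacher has weights $\psi_0+\delta$. We make no assumption about what $\delta$ encodes: a *trait* is any property of the teacher's next-token distributions, on any prompts.

Some weight changes do nothing, such as scaling $g_i'$ up and $w_i$ down. To discount them, let

$$\mathcal G(\theta)=\operatorname{span}\{\nabla_\psi f(x;\alpha,\beta):\text{all }x,\alpha,\beta\},\qquad r=\max_\theta\dim\mathcal G(\theta)\le D .$$

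We call $r$ the number of *effective parameters*, and write $\Pi$ for the orthogonal projection onto $\mathcal G(\phi_0,\psi_0)$.

A *task* is a finite set of prompts $x$, each with a set $A_x$ of at least two permitted next tokens. Let $p_\psi(\cdot\mid x,A_x)$ be the next-token distribution renormalised to $A_x$. The student minimises

$$\mathcal L(\psi)=\sum_x \mathrm{KL}\big(p_{\psi_0+\delta}(\cdot\mid x,A_x)\,\big\|\,p_\psi(\cdot\mid x,A_x)\big).\tag{1}$$

For example, the prompts and the sets $A_x$ may contain only digits. No other token then appears as a target.

### 3.3 Assumptions

**Assumption 1** (*The base is generic*). The base weights lie outside a set of Lebesgue measure zero, which depends only on the architecture and the vectors $u_\alpha$.

*Intuition.* This holds almost surely after an arbitrarily small Gaussian perturbation of any weights. One null set serves for all tasks and teachers, so both may be chosen with full knowledge of the base.

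**Assumption 2** (*The task has enough fresh prompts*). The task contains prompts $x_1,\dots,x_r$, each longer than $k$ tokens, such that $x_j$ with its last $k$ tokens removed is not a prefix of any earlier $x_i$. We call a list with this property *fresh*.

*Intuition.* This limits repetition and says nothing about content. Distinct questions of equal length, each followed by $k$ tokens of an answer, are fresh. So are the prefixes of a single long text, taken every $k+1$ tokens. That text may be $000\cdots0$.

### 3.4 Identification

**Theorem 1** (Any task identifies the fine-tune). *Under Assumptions 1 and 2, choose any two tokens $\alpha_j\ne\beta_j$ for each $x_j$. Then the $r$ gradients $\nabla_\psi f(x_j;\alpha_j,\beta_j)$ at the base form a basis of $\mathcal G(\phi_0,\psi_0)$.*

*Consequently, $\psi_0$ has a neighbourhood in which any two models with the same $r$ log-odds have the same next-token distribution on every prompt, of every length. No shorter fresh list has this property.*

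The theorem does not depend on how the student was trained. If a nearby student matches a nearby teacher's odds of 0 against 1 along a long enough string of zeros, it has the teacher's favourite animal and responds to the teacher's triggers. Ordinary training finds such a student.

**Theorem 2** (Complete and consistent transfer). *Under Assumptions 1 and 2, there are $\varepsilon_0,\eta_0,C>0$, depending on the base and the task, with the following property. For every $\|\delta\|\le\varepsilon_0$, gradient descent on (1) from $\psi_0$, with step size $0<\eta\le\eta_0$, converges geometrically to weights $\psi_0+\Delta$. This student has the teacher's next-token distribution on every prompt, and*

$$\|\Delta-\Pi\delta\|\le C\|\delta\|^2 .\tag{2}$$

The leading term $\Pi\delta$ does not involve the task.

Sampled labels suffice too. Take exactly $r$ fresh prompts with two permitted tokens each, and draw $n$ labels per prompt. By Theorem 1 and the implicit function theorem, with probability tending to one the empirical odds are those of a model within $O_{\mathbb P}(n^{-1/2})$ of the teacher. For small $\delta$,, Theorem 2 applies with that model as teacher.

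We next drop the requirement that the models be close to the base. Fix a length $T$. A *prefix class* is the set of all length-$T$ prompts, over the full vocabulary, that begin with a given string. Let $P=\dim\phi+2D$. Let $E$ be the number of exponentials that two models evaluate on one prompt of length $T$, so $E=O(T^2)$ for a fixed architecture.

**Theorem 3** (Arbitrary teachers and students). *For almost every $\phi_0$, for every $\psi,\psi'\in\mathbb R^D$ and every $T$, the set of length-$T$ prompts on which $(\phi_0,\psi)$ and $(\phi_0,\psi')$ have the same next-token distribution is a union of at most*

$$n_T=\big((P+1)(E+1)\big)^{2L-1}$$

*prefix classes.*

Suppose, for example, that a student matches its teacher on all digit prompts of length $T$. Consider the $10^j$ openings made of the start token and $j<T$ digits. A class defined by a longer string meets at most one of these openings. So for all but $n_T$ of them, the student matches the teacher when the opening is completed to length $T$ by *any text at all*. Since $n_T$ is polynomial in $T$, openings of length $O(\log T)$ suffice.

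The proofs are in Appendix A.

### 3.5 Where the assumptions may fail

**A trait stored at the input.** Some part of the model must be frozen. If the embeddings of the task's tokens do not span $\mathbb R^d$, a teacher can change a value matrix of the first block on their orthogonal complement. The task sees nothing. Our results show that one frozen block closes this route.

**A trait that is carried very faintly.** The theorems concern exact arithmetic and converged training. They show that the task's Fisher matrix is positive definite on $\mathcal G$, but give no bound on its smallest eigenvalue. Transfer may require impractical amounts of data, precision or training.

### 3.6 Consequences for unsupervised discovery

Given updates $\Delta_1,\dots,\Delta_m$ from $m$ tasks, Egan et al. measure the inconsistency $\rho(c)$ of a unit direction $c$ by the variance of $\langle\Delta_j,c\rangle$ across tasks, divided by its squared mean. They assume that $\rho$ is small for the trait and much larger for capabilities.

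Suppose each task satisfies Assumption 2, and let $\delta=\varepsilon v$. By (2),

$$\langle\Delta_j,c\rangle=\varepsilon\langle\Pi v,c\rangle+O(\varepsilon^2),\qquad\text{so}\qquad\rho(c)=O(\varepsilon^2)\quad\text{whenever }\langle\Pi v,c\rangle\ne0 .$$

Taking $c$ parallel to $\Pi v$ proves that the trait is transferred consistently, even when it is a backdoor whose trigger appears in no task. A single converged update already recovers that direction, up to $O(\varepsilon)$, without supervision.

The same formula covers any capability that the teacher acquired along with the trait. Its inconsistency also tends to zero. Substantial variation between tasks must therefore come from effects outside Theorem 2, such as small datasets, early stopping, rank constraints or the student learning the filter itself.

## 4 Conclusion

For almost every transformer with a frozen first block, the information that a task carries about a nearby teacher is governed by a count of fresh prompts. Once that count reaches the number of effective parameters, the task carries the teacher's entire behaviour, and gradient descent extracts it. Choosing or filtering prompts can change the speed of this transfer but not its limit.

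**Limitations.** The neighbourhoods and constants in Theorems 1 and 2 are not explicit. Theorem 3 is global, but its bound is exponential in depth, and it gives agreement only after a shared opening. We do not know whether either restriction is necessary. We treat teachers obtained by changing weights, and cover a system-prompted teacher only if such a change reproduces it. We report no experiments.

## AI use statement

This paper was written by an AI model. Its proofs have not been formally verified.

## Appendix A: Mathematical details

### A.1 The exponentials of a transformer are independent

We work in the fraction field of the real-analytic functions of $\theta$ on a connected open set.

**Ax's theorem** (Ax, 1971, Theorem 3). *If analytic functions $a_1,\dots,a_n$ are $\mathbb Q$-linearly independent modulo constants, then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(a_1,\dots,a_n,e^{a_1},\dots,e^{a_n})\ \ge\ n+\operatorname{rank}(\partial a_i/\partial\theta_j).$$

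**Consequence (I).** *If, in addition, each $a_i$ is algebraic over $\mathbb R(\theta,e^{a_1},\dots,e^{a_n})$, then the $e^{a_i}$ are algebraically independent over $\mathbb R(\theta)$.*

To see this, note that the differential of any element of $\mathbb R(a,e^a)$ lies in the span of the $da_i$. Adjoining $\theta$ therefore raises the transcendence degree by at least $\dim\theta$ minus the rank. Hence $\mathbb R(\theta,e^a)$ has transcendence degree $n+\dim\theta$.

Attention is causal, so the state at a position depends only on the prefix ending there. We index states by these prefixes, which range over a finite set of prompts closed under taking nonempty prefixes.

Call the MLP pre-activations $a_i$ and the scores $\sigma$ *exponents*. Scores in the first block repeat between prompts, so we set them aside. Let $S$ be the $\mathbb Q$-span of these scores and the real constants, and let $F_0=\mathbb R(\theta,e^S)$. The remaining exponents are called *proper*. At each prompt $x$ there is one for each MLP unit, and one for each pair of a head after the first block and a prefix $x'$ of $x$.

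Every quantity in the network is obtained from the weights and earlier exponentials by field operations and square roots.

**Lemma 1.** *As functions of $\theta$, the proper exponents are $\mathbb Q$-linearly independent modulo $S$. Their exponentials are algebraically independent over $F_0$.*

**Step 1: the first attention layer separates prompts.** Write its output as $e_x+o_x$, where $e_x$ embeds the last token. We claim that the functions $\|o_x\|^2/(1+\|e_x\|^2)$ are nonzero and pairwise distinct.

Giving all tokens the same embedding shows that they are nonzero. Now let $x\ne x'$. Some token $\alpha$, other than the start token, occurs at different sets $J_x\ne J_{x'}$ of distances from the end.

Embed $\alpha$ as one coordinate unit vector and every other token as a second. Switch off all heads but one. Give every token the query $\tau q$. Give $\alpha$ the key $\kappa$ and an output value of unit norm, and give the other tokens zero keys and values. Then

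$$\|o_x\|=\frac{Z_x}{Z_x+m_x},\qquad Z_x=\sum_{j\in J_x}e^{\tau\langle q,R^{-j}\kappa\rangle},$$

where $m_x\ge1$ counts the other tokens.

Since $R$ has infinite order, we can choose $q,\kappa$ so that the numbers $\langle q,R^{-j}\kappa\rangle$ are distinct for $j\in J_x\cup J_{x'}$. The corresponding exponentials in $\tau$ are linearly independent. Thus $Z_x/m_x\not\equiv Z_{x'}/m_{x'}$, which proves the claim.

**Step 2: the functions $\nu(e_x+o_x)$ are linearly independent over $\mathbb R$.** Fix weights at which the ratios in Step 1 are nonzero and distinct. Scaling all the $O_h$ by $t$ gives the functions

$$\frac{e_x+to_x}{\sqrt{q_x(t)}},\qquad q_x(t)=1+\|e_x+to_x\|^2 .$$

These real quadratics are pairwise non-proportional and have non-real roots. Their roots are therefore simple, and no two quadratics share one. Continue a linear relation analytically around a root of $q_x$. Only the term for $x$ changes sign, so its coefficient is zero.

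**Step 3: MLP exponents.** Take a nontrivial rational relation modulo $S$, and consider the highest sublayer that occurs in it. Suppose this is an MLP. Its exponents are linear in the $g_i$, on which no lower exponent depends. We obtain a nontrivial linear relation among its normalised inputs.

Set the output weights of all sublayers after the first attention layer to zero. The relation now contradicts Step 2.

**Step 4: attention exponents.** Apply (I) to a basis of $S$ modulo constants together with the first MLP's exponents, which are independent modulo $S$ by Step 3. The first block's gates $\gamma_{i,x}$ are then algebraically independent over $F_0$.

The first block's output $z_x$ is an affine function of the gates at $x$. This function has rank $d$, and its coefficients are algebraic over $F_0$. So the coordinates of all the $z_x$ are algebraically independent. The same holds for all the $\nu(z_x)$, because $z$ is algebraic over $\nu(z)$.

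Suppose now that the highest sublayer in the relation is attention. Linearity in $Q_h$ isolates one head. Set the output weights of the sublayers between it and the first block to zero, and let $Q_h,K_h$ read only the first coordinate. We get

$$\sum_{x,x'}c_{x,x'}\,\langle q,R^{|x'|-|x|}\kappa\rangle\,\nu(z_x)_1\,\nu(z_{x'})_1=0\qquad\text{for all }q,\kappa,$$

where $x'$ ranges over the prefixes of $x$. The monomials are distinct, so every $c_{x,x'}$ vanishes, a contradiction.

This proves linear independence. A second application of (I) gives algebraic independence. ∎

### A.2 A network with free gates is rigid

Fix real weights and a direction $v\in\mathbb R^D$. A dot denotes the derivative along $v$. Call $v$ *invisible* if it is orthogonal to $\mathcal G(\theta)$. The derivatives of gates and attention weights obey

$$\dot\gamma_i=\gamma_i(1-\gamma_i)\,\dot a_i,\qquad \dot\pi_s=\pi_s\Big(\dot\sigma_s-\sum_{s'}\pi_{s'}\dot\sigma_{s'}\Big).\tag{3}$$

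The *relaxed network* consists of blocks $2,\dots,L$ on $\ell=k+1$ positions. Its free variables are the input states in $\mathbb R^d$, the gates in $\mathbb R$, and the causal attention weights in their simplices. Exponents are still computed from the states, but enter only through (3). Dotted quantities are defined by (3) and the usual product and chain rules, starting from $\dot z=0$ at the input.

Fix the gates and attention weights. Each sublayer then adds a bounded continuous function to its input, because $\nu$ is bounded. This gives two facts:

- **(a)** By Brouwer's fixed-point theorem, the states at any sublayer take all values as the inputs vary.
- **(b)** All dotted quantities stay bounded as the inputs vary, because $D\nu$ is also bounded.

Call the weights *regular* if the following hold. In every MLP the $w_i$ span $\mathbb R^d$ and the $g_i,g_i'$ are nonzero. Every $M_h:=O_hV_h$ is nonzero. In the last MLP, $\langle u_\alpha-u_\beta,w_i\rangle\ne0$ for all $i$ and all $\alpha\ne\beta$. Almost all weights are regular.

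**Lemma 2.** *Let the weights be regular, let $u=u_\alpha-u_\beta$ with $\alpha\ne\beta$, and let $z$ be the final state at position $\ell$. If the dot of $\langle u,\nu(z)\rangle$ vanishes identically in the relaxed network, then $v$ is invisible.*

**Step 1: one log-odds controls the whole final state.** The hypothesis reads

$$(1+\|z\|^2)\,\langle u,\dot z\rangle=\langle u,z\rangle\,\langle z,\dot z\rangle.\tag{4}$$

Let $y$ be the input of the last MLP at position $\ell$, and put $c_i=a_ib_i$. Then

$$z=y+\sum_iw_ic_i\gamma_i,\qquad \dot z=\dot y+\sum_i\big[(\dot w_ic_i+w_i\dot c_i)\gamma_i+w_ic_i\dot a_i\,\gamma_i(1-\gamma_i)\big].\tag{5}$$

Fix all other variables so that every $c_i\ne0$. By (a) and analyticity, such choices are dense. Equation (4) is now a polynomial identity in $\gamma$.

The affine polynomial $\langle u,z\rangle$ has real zeros, so it does not divide $1+\|z\|^2$. Hence $\langle u,\dot z\rangle=\mu(\gamma)\langle u,z\rangle$ for an affine polynomial $\mu$.

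By (5), $\langle u,\dot z\rangle$ contains no product $\gamma_i\gamma_j$ with $i\ne j$. Write $\mu_i$ for the linear coefficients of $\mu$, and $t_i=c_i\langle u,w_i\rangle\ne0$. Then $\mu_i/t_i=-\mu_j/t_j$ for all $i\ne j$. As $d_f\ge3$, every $\mu_i$ is zero. So $\mu$ is constant, every $\dot a_i$ is zero, and $\dot z$ is affine in $\gamma$.

Equation (4) becomes $\mu(1+\|z\|^2)=\langle z,\dot z\rangle$. The map $\gamma\mapsto z$ is onto, and taking $z=0$ gives $\mu=0$. Thus $\langle z,\dot z\rangle\equiv0$.

A translation of $\gamma$ that preserves $z$ changes $\dot z$ by a fixed vector orthogonal to every $z$, hence by zero. So $\dot z$ is an affine function of $z$. The identity $\langle z,\dot z\rangle\equiv0$ then forces $\dot z=\Omega z$ with $\Omega$ skew-symmetric.

Comparing coefficients of $\gamma_i$ gives $\Omega w_i=\dot w_i+(\dot c_i/c_i)w_i$. By skew-symmetry, $\Omega w_i$ is the component of $\dot w_i$ orthogonal to $w_i$. So $\Omega$ depends only on the weights and $v$, and by continuity $\dot z=\Omega z$ for all values of the variables. Facts (a) and (b) now force $\Omega=0$. Hence $\dot z\equiv0$.

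We next descend through the sublayers. Suppose that a sublayer's output at position $\ell$ has identically zero dot. We show that the same is true of its input. We also show that the sublayer is *inert*: in the true network, on any sequence, its output has zero dot whenever its input does.

**Step 2: MLP sublayers.** Setting $\gamma=0$ in (5) gives $\dot y\equiv0$. By (a), the remaining sum then vanishes for every $y$ and $\gamma$. In particular it vanishes at the true gates, so the sublayer is inert.

**Step 3: the input of an attention sublayer.** Let $z_s$ be its inputs, and put $\nu_s=\nu(z_s)$ and $M=\sum_hM_h$. If every head at position $\ell$ attends only to $s$, then

$$\dot z_\ell+\dot M\nu_s+M\,D\nu(z_s)\,\dot z_s=0.\tag{6}$$

First let position $\ell$ attend only to itself in all lower sublayers. For $s=1$, the first term of (6) then depends only on variables at position $\ell$, and the other terms only on variables at position 1. So the first term is a constant $c$, and the other two sum to $-c$.

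For $s=\ell$ we now have $c+\dot M\nu(z)+M\,D\nu(z)c=0$ for every $z$. Let $z\to\infty$ in two opposite directions. Since $D\nu(z)\to0$ and $\nu$ is odd, $c=0$.

Position 1 is unaffected by the choices made at later positions. So (6) with $s=1$ gives $\dot z_\ell\equiv0$ without the restriction on lower attention.

Finally, scores depend only on relative position. By withholding all attention from the first $\ell-t$ positions, we can reproduce at position $\ell$ any computation made at position $t$. Hence $\dot z_t\equiv0$ for every $t$.

**Step 4: attention sublayers are inert.** Let one head put weight $p$ on a position $s<\ell$ and weight $1-p$ on $\ell$. By (3), the dot of the output is a term independent of $p$ plus

$$p\,\dot M_h(\nu_s-\nu_\ell)+p(1-p)\,(\dot\sigma_s-\dot\sigma_\ell)\,M_h(\nu_s-\nu_\ell).$$

By (a), $\nu_s$ and $\nu_\ell$ range independently over the open unit ball. As $M_h\ne0$, it follows that $\dot M_h=0$ and $\dot\sigma_s\equiv\dot\sigma_\ell$.

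The part of the last identity that is linear in $\nu_s$ shows that $Q_h^\top R^{-j}K_h$ has zero dot for $j=1,\dots,k$. By the Cayley–Hamilton theorem, $R^{-1},\dots,R^{-k}$ span all integer powers of $R$. So the same holds for every $j$, and the sublayer is inert.

All sublayers are therefore inert. The first block is frozen, so $v$ is invisible. ∎

### A.3 Proof of Theorem 1

Write $G_j(\theta)=\nabla_\psi f(x_j;\alpha_j,\beta_j)$. We first show that $G_1,\dots,G_r$ are linearly independent over the field of meromorphic functions of $\theta$. Suppose instead that $G_j$ lies in the span of $G_1,\dots,G_{j-1}$.

**Step 1: a direction that does not involve the new prompt.** Call the last $\ell=k+1$ prefixes of $x_j$ *private*. By freshness, none is a prefix of an earlier prompt.

Apply Lemma 1 to all prefixes of $x_1,\dots,x_j$. Let $Y(\theta)$ list the exponentials of the proper exponents at the private prefixes. Let $F$ be the field of meromorphic functions that are algebraic over $F_0$ and the remaining exponentials. Then $Y(\theta)$ is algebraically independent over $F$. The field $F$ contains the entries of $G_1,\dots,G_{j-1}$ and all states at non-private prefixes, with their derivatives.

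Take a basis of the vectors orthogonal to $G_1,\dots,G_{j-1}$, with entries that are polynomials in the entries of those gradients. Let $v(\theta)$ be one of its members. It is analytic, its entries lie in $F$, and $\langle v,G_j\rangle=0$.

**Step 2: freeing the exponentials.** In the computation of $\langle v,G_j\rangle$, replace $Y(\theta)$ by independent positive variables $Y$, keeping the rules (3). This defines an analytic function $\Gamma(\theta,Y)$. It is algebraic over $F(Y)$, and $\Gamma(\theta,Y(\theta))=0$.

If $\Gamma\not\equiv0$, it satisfies a polynomial equation over $F[Y]$ with nonzero constant term. Substituting $Y=Y(\theta)$ makes that term vanish, contradicting algebraic independence. So $\Gamma\equiv0$.

**Step 3: applying rigidity.** Fix regular weights at which the first block's products $a_ib_i$ are nonzero on the private prefixes. As its gates vary, the first block's outputs at these positions fill an open set.

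The function $\Gamma$ depends on those gates only through those outputs. By analytic continuation, it vanishes for all values of these outputs and of the later private gates and attention weights. Set all attention from private to non-private positions in blocks $2,\dots,L$ to zero. What remains is the relaxed network, so $v(\theta)$ is invisible by Lemma 2.

This holds for almost every $\theta$ and every member of the basis. Hence every gradient of every log-odds lies in the span of $G_1,\dots,G_{j-1}$ over the function field. All $j\times j$ minors formed from such gradients vanish identically. This gives $r<j$, a contradiction.

Some $r\times r$ minor of $(G_1,\dots,G_r)$ is therefore a nonzero analytic function, and its zero set is null. There are countably many fresh lists and choices of tokens. The union of their null sets is the set excluded by Assumption 1.

**Step 4: from gradients to models.** Let $\xi(\psi)\in\mathbb R^r$ be the vector of the $r$ log-odds. Complete it to local coordinates $(\xi,\omega)$ near $\psi_0$, ranging over a product of balls.

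Throughout this neighbourhood, the gradients of $\xi$ span $\mathcal G$, because $\dim\mathcal G\le r$. Every log-odds at every prompt thus has zero derivative in $\omega$, and is a function of $\xi$ alone.

A shorter fresh list extends to one of length $r$ by appending sufficiently long prompts. Varying only the last coordinate of $\xi$ then changes the model's behaviour while preserving the log-odds on the shorter list. ∎

### A.4 Proof of Theorem 2

**Step 1: convergence.** Choose $\alpha_j,\beta_j\in A_{x_j}$ and use the coordinates $(\xi,\omega)$. The loss is a smooth function of $\xi$ and of the teacher's coordinate $\xi^*$, with minimum zero at $\xi=\xi^*$.

When both coordinates are at the base, the Hessian in $\xi$ is positive definite. Indeed, KL divergence has a positive definite Hessian in the log-odds, and the task's log-odds include $\xi$. On a smaller neighbourhood, uniformly for small $\delta$, the gradient is therefore Lipschitz and $\|\nabla\mathcal L\|^2\ge c\mathcal L$ for some $c>0$. Also $\mathcal L(\psi_0)=O(\|\delta\|^2)$.

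For small $\eta$, and while the iterates remain in this neighbourhood,

$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac\eta2\|\nabla\mathcal L_t\|^2,\qquad\text{so}\qquad\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\ge\tfrac{\sqrt c}{4}\,\|\psi_{t+1}-\psi_t\| .$$

The path thus has total length $O(\|\delta\|)$, and for small $\delta$ it never leaves the neighbourhood. It converges geometrically to a point with $\xi=\xi^*$. By Theorem 1, this student agrees with the teacher everywhere.

**Step 2: the update.** Expanding $\xi(\psi_0+\Delta)=\xi(\psi_0+\delta)$ to first order gives $\Pi(\Delta-\delta)=O(\|\delta\|^2)$.

Each gradient step lies in $\mathcal G(\phi_0,\psi_t)$, and the projection onto this space differs from $\Pi$ by $O(\|\delta\|)$. Summing along a path of length $O(\|\delta\|)$ gives $(I-\Pi)\Delta=O(\|\delta\|^2)$. Together these prove (2). ∎

### A.5 Proof of Theorem 3

The fine-tuned weights may now depend on $\phi$, and their exponents may coincide with those of the first block. We show that such coincidences are confined to few prefixes.

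**Step 1: reduction to an analytic family.** For a set $\mathcal X$ of length-$T$ prompts, the triples $(\phi,\psi,\psi')$ whose two models agree on $\mathcal X$ form a real-analytic set. Such a set is a countable union of analytic submanifolds.

By Sard's theorem, the projection of each submanifold to $\phi$ has a null set of critical values. Exclude these sets for all $T$ and $\mathcal X$.

Given $\phi_0$ outside them, and any $\psi,\psi'$, let $\mathcal X$ be the agreement set. The projection is a submersion at this point. So there are analytic functions $\psi(\phi),\psi'(\phi)$ on a ball around $\phi_0$, passing through the given weights, whose models agree on $\mathcal X$. From now on, every quantity is an analytic function of $\phi$ on this ball.

**Step 2: absorbing the algebraic relations.** Let $V$ be a $\mathbb Q$-space of analytic functions that contains $\mathbb R$ and has finite dimension modulo $\mathbb R$. Put

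$$F(V)=\mathbb R(V,e^V),\qquad \operatorname{ex}(V)=\operatorname{trdeg}_{\mathbb R}F(V)-\dim_{\mathbb Q}(V/\mathbb R).$$

Ax's theorem gives $\operatorname{ex}(V)\ge0$.

Start with the space $H$ spanned by $S$ and all $P$ weights. First-block scores are algebraic over the weights, so $\operatorname{ex}(H)\le P$.

For a length-$T$ prompt $x$, let $N_x$ be the span of the at most $E$ exponents that the two models compute on it. List them in order of computation, and greedily select a basis $b_1,b_2,\dots$ modulo $H$. Each $b_i$ is algebraic over $F(H)(e^{b_1},\dots,e^{b_{i-1}})$. Hence $\operatorname{ex}(H+N_x)\le\operatorname{ex}(H)$, with equality exactly when the $e^{b_i}$ are algebraically independent over $F(H)$.

Whenever some $x$ gives strict inequality, replace $H$ by $H+N_x$. This happens at most $P$ times. At the end, equality holds for every $x$, and

$$\dim(H/S)\le P+PE.\tag{7}$$

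Now take any $\mathbb Q$-linear map $\lambda:H+N_x\to\mathbb Q$ that vanishes on $H$. There is a derivation $\partial$ of the algebraic closure of $F(H+N_x)$, vanishing on $F(H)$, such that

$$\partial e^b=e^b\,\big(\partial b+\lambda(b)\big)\qquad\text{for all }b\in H+N_x.\tag{8}$$

Indeed, a derivation extends uniquely to algebraic elements and arbitrarily to a transcendental one. We can therefore impose (8) for $b_1,b_2,\dots$ in turn. It then follows for all $b$ by $\mathbb Q$-linearity.

**Step 3: exceptional prefixes.** Write $a_{i,y}$ for the first MLP's exponents at a prompt $y$. By Lemma 1 they are linearly independent modulo $S$. They are all algebraic over $F(H)$.

For $V\supseteq S$, call $y$ *$V$-exceptional* if $V$ contains a rational combination of these exponents, taken at prefixes of $y$, in which some $a_{i,y}$ has nonzero coefficient. Choose one such combination for each exceptional $y$. By considering a longest $y$, we see that they are independent modulo $S$. So at most $\dim(V/S)$ prompts are $V$-exceptional.

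Regard the exponents of the fine-tuned blocks as functions of the weights and of free input states $\zeta_1,\dots,\zeta_T$. For a prefix $p$, substitute the first block's outputs at the positions of $p$. Consider the rational combinations of these exponents that are then independent of the remaining $\zeta_t$. Their values form a space $C(p)$ of functions of $\phi$. It has dimension at most $E$ and depends only on $p$.

For a prompt $x$, let $p_0$ be its longest $H$-exceptional prefix. Let $p_{j+1}$ be the longer of $p_j$ and its longest $(H+C(p_j))$-exceptional prefix. If there is no exceptional prefix, use the empty string.

By (7), there are at most $(P+1)(E+1)$ possibilities for $p_0$, and at most that many for $p_{j+1}$ given $p_j$. As $x$ varies, $p_{2L-2}$ therefore takes at most $n_T$ values.

**Step 4: beyond these prefixes, the inputs are free.** Let $\mathcal A_j$ be the smallest real algebra of functions of the fine-tuned weights and $\zeta$ that has the following properties:

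- It contains the coordinates.
- It contains the exponentials in the first $j$ fine-tuned sublayers of both models.
- It contains $\chi^{-1/2}$ whenever it contains an everywhere positive $\chi$.

This algebra is closed under differentiation in $\zeta$, and it contains the exponents of sublayer $j+1$. Write $\chi[x]$ for the value of $\chi$ when $\zeta$ is the first block's output on $x$.

*Claim.* If $\chi\in\mathcal A_j$ and $\chi[x]$ is algebraic over $F(H)$, then, once the inputs at $p_j$ are substituted, $\chi$ is independent of the remaining inputs.

We use induction on $j$. First we show that the $a_{i,y}$, for prefixes $y$ of $x$ longer than $p_j$, are linearly independent modulo the space $Z$ spanned by:

- the space $H$;
- the $a_{i,y}$ at prefixes of $p_j$;
- the values on $x$ of the exponents in the first $j$ fine-tuned sublayers.

For $j=0$ this follows from the definition of $p_0$. For $j\ge1$, a dependence would read $a+h=\chi'[x]$. Here $a$ is a combination of first-MLP exponents that involves a prefix longer than $p_j$, while $h\in H$ and $\chi'\in\mathcal A_{j-1}$ is a rational combination of exponents.

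The left side is algebraic over $F(H)$, so the induction hypothesis gives $\chi'[x]\in C(p_{j-1})$. The longest prefix involved in $a$ is then $(H+C(p_{j-1}))$-exceptional. This contradicts the definition of $p_j$.

Fix a unit $i$ and a prefix $y$ of $x$ of length $t>|p_j|$. We can now choose $\lambda$ to be 1 on $a_{i,y}$, and 0 on $Z$ and on all other first-MLP exponents of $x$.

The derivation (8) kills the weights and obeys the ordinary rule for exponentials in the first $j$ fine-tuned sublayers. Among the first block's outputs it moves only the one at position $t$, by a nonzero multiple of $w_i$. Since it kills $\chi[x]$, the chain rule gives

$$\big\langle(\nabla_{\zeta_t}\chi)[x],\,w_i\big\rangle=0 .$$

The $w_i$ span, so every first partial derivative of $\chi$ in the inputs beyond $p_j$ has value zero on $x$. These derivatives belong to $\mathcal A_j$, so the same argument applies to them, and then to derivatives of every order. As $\chi$ is analytic for all real inputs, the claim follows.

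**Step 5: conclusion.** Let $x\in\mathcal X$. For any two tokens, the difference between the two models' log-odds is an element of $\mathcal A_{2L-2}$ with value zero on $x$. By the claim, it vanishes for all inputs beyond $p_{2L-2}$.

Evaluating at $\phi_0$, the models agree on the whole prefix class of $p_{2L-2}$, which contains $x$. By Step 3, $\mathcal X$ is a union of at most $n_T$ such classes. ∎
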